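# A Zero–One Law for Unsupervised Domain Adaptation with Generically Oriented Data

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we determine which classes of linear domain shifts can be undone from $O(D)$ unlabeled, unpaired examples in dimension $D$, when the data have a uniformly random orientation. The shift is an arbitrary member of a known class. We first treat classes of rotations, for data whose covariance has a spread spectrum and can be estimated at the usual rate. The answer depends on one number, the mean distance $\tau$ from a random rotation to the class. If $\tau$ stays bounded away from zero, $O(D)$ examples recover the shift to any fixed accuracy in every fixed direction, up to a global sign. If $\tau\to0$, no estimator with $O(D)$ examples stays correlated with the shift over the whole class, even for Gaussian data. The same dichotomy holds in Frobenius norm for every class of well-conditioned linear maps, provided each domain supplies two well-conditioned subpopulations with a spread generalized spectrum. The general estimators are not computationally efficient. For rotations positively correlated with the identity, we give a closed-form banded version of subspace alignment and prove it minimax optimal in an explicit range of parameters.

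## 1 Introduction

A classifier is often deployed on features that have been distorted since it was trained. A camera is replaced, electrodes move, or a feature extractor is updated. In unsupervised *domain adaptation* (DA), the learner must compensate for the distortion without target labels and without seeing any object in both domains.

*Subspace alignment* (SA), due to Fernando, Habrard, Sebban and Tuytelaars [1], does this with two PCAs and a matrix product. Its consistency theorem shows that the empirical alignment converges to its population version, but does not say whether that version undoes the shift. The authors close with an informal account: their method draws on a correlation between the domains, and cannot work when the domains are independent. We address the converse. *How much must be known about the relation between two domains before their principal subspaces determine the shift?*

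Two obstacles suggest that a lot must be known. Matching covariances leaves $D$ signs undetermined, even with unlimited data. With $O(D)$ examples, sampling noise can also mix each eigenvector with a constant fraction of the others, which leaves order $D^2$ parameters undetermined.

We show that very little is needed when the orientation of the data is unrelated to the shift and the spectrum is spread. Let the shift lie in a known class $\mathcal A$ of rotations, and let $\tau$ be the mean normalized distance from a random rotation to $\mathcal A$. Our main result (Corollary 1) is that the following are equivalent as $D\to\infty$:

1. $\tau$ is bounded away from zero;
2. $O(D)$ examples recover every shift of the class, up to sign, to any fixed accuracy;
3. $O(D)$ examples give a nonvanishing squared correlation with every shift of the class.

The class need not be small, convex or a group. For instance, it is enough to know the signs of one percent of the entries of the shift. It is also enough to know that its mean cosine is at least $0.01$, which allows every vector to be turned by $89^\circ$. In the second case the estimator is explicit: SA keeps a corner of the matrix of inner products between source and target eigenvectors, and we keep a band around its diagonal.

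Section 2 reviews related work. Section 3 presents the model, the estimators and their guarantees, including the extension to non-orthogonal shifts. Section 4 proves the lower bounds, and Section 5 discusses the limitations.

## 2 Related work

Divergence bounds control the target error only up to a term that depends on target labels [2], and adaptation is impossible without further assumptions [3]. Methods based on subspaces or covariances [1, 4, 5] therefore need a model of the shift before they can be proved correct.

The closest guarantee of this kind is that of Flamary, Lounici and Ferrari [6]. They prove consistent adaptation when the shift is a linear Monge map, that is, symmetric positive definite. Such a map is determined by the two covariances. Recent identifiability results cover nonlinear maps, using one aligned pair and a structural condition [7], or the absence of symmetries in the data [8]. The latter work proves consistency without a rate. Covariance alignment over permutations is studied in [9]. Procrustes matching [10] assumes hidden pairs, which our samples do not contain. When eigengaps have order $1/D$, estimating the individual eigenvectors of Gaussian data takes order $D^2$ examples [11, 12].

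Several ingredients come from elsewhere. Random orientation as a model of independence between data and mechanism, and the trace identity used in Section 3.6, come from causal inference [13]. Weighting pairs of eigenvectors by their spectral proximity appears in graph matching [14]. Lemma 3 is a coarse curvature estimate in the spirit of Oliveira [15] and of Berestycki and Şengül [16]. The Lipschitz decoder in Section 3.5 borrows a device from phase retrieval [17]. The van Trees inequality on the orthogonal group was used for PCA by Wahl [11].

In summary, our approach differs in two ways. We characterize all classes of shifts in our model, where earlier guarantees concern particular ones. We also recover a full-rank shift from $O(D)$ examples in situations where the two distributions alone do not identify it and the eigenvectors cannot be estimated.

## 3 DA based on alignment of the whole spectrum

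Let $D\ge3$. We write $\|\cdot\|$ for the Euclidean and operator norms. For $D\times D$ matrices,
$$|B|=\|B\|_F/\sqrt D,\qquad t(B)=\operatorname{tr}B/D,\qquad \langle A,B\rangle=t(A^\top B).$$
The orthogonal group is $\mathbb O$, and we call all its elements rotations. For $h\in\mathbb O$ put $\ell(h)=1-t(h)^2$, so that $\min_\pm|h\mp I|^2\le2\ell(h)$.

Fix $L$ larger than a suitable absolute constant. The constants $c,C>0$ depend only on $L$ and may change from line to line. A matrix is *well conditioned* if $\|B\|,\|B^{-1}\|\le L$. For an integer $1\le b\le D$, a *$b$-partition* cuts $\{1,\dots,D\}$ into consecutive blocks of sizes between $b$ and $2b-1$. The sample size is $n\ge D$, and $\delta=\sqrt{D/n}$.

### 3.1 Source and target domains

A centered distribution $P$ with invertible covariance $\Sigma$ is *regular* if the sample covariance $S=\frac1n\sum z_iz_i^\top$ satisfies
$$\mathbb E\min\{1,\|\Sigma^{-1/2}S\Sigma^{-1/2}-I\|^2\}\le LD/n\qquad\text{for all }n\ge D.$$
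This holds when the whitened data are sub-Gaussian [18]. Eigenvalues $\lambda_1>\dots>\lambda_D>0$ are *spread* if $\log(\lambda_a/\lambda_{a+1})\ge1/(LD)$ for all $a$. Examples are $\lambda_a=e^{-a/D}$ and $\lambda_a=a^{-p}$ with $p\ge1/L$.

A *class of shifts* is a nonempty compact set $\mathcal A$ of well-conditioned matrices, known to the learner. The shift $A\in\mathcal A$ is fixed and unknown. An unobserved Haar matrix $V\in\mathbb O$ orients the data. Source points have the form $Vz$ and target points the form $AVz$, with all the $z$ independent of each other and of $V$. Labels are attached to $z$. We consider two settings.

- **Rotations.** Here $\mathcal A\subset\mathbb O$. Each domain supplies $n$ points with $z\sim P$, where $P$ is unknown and regular, with spread covariance eigenvalues. Absorbing a rotation into $V$, we take the covariance to be $\Lambda=\operatorname{diag}(\lambda_a)$.
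- **Linear maps.** Here $\mathcal A$ is arbitrary. Each domain supplies $n$ points from each of two identified subpopulations $P,\tilde P$, such as two recording conditions. Both are unknown and regular. Their covariances $\Sigma,\tilde\Sigma$ are well conditioned, and the eigenvalues of $\Sigma^{-1}\tilde\Sigma$ are spread.

The risk of an estimator, averaged over $V$ and the samples, is
$$\mathcal R=\mathbb E\min_\pm|\hat A\mp A|^2 .$$
The sign is unavoidable when $\mathcal A=-\mathcal A$ and the data are symmetric. With $O$ Haar and distances measured by $|\cdot|$, define
$$\tau=\tau(\mathcal A)=\min_{A\in\mathcal A}\ \mathbb E\operatorname{dist}(AO,\mathcal A)\ \le\ 2L. \tag{1}$$
For a class of rotations this is $\mathbb E\operatorname{dist}(O,\mathcal A)$. We give three examples.

- If $t(A)\ge\alpha$ on $\mathcal A$, then $\tau\ge\alpha$, because $t$ is 1-Lipschitz and $\mathbb E\,t(AO)=0$.
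- If the signs of $\alpha D^2$ given entries are prescribed, then $\tau\ge c\sqrt\alpha$. Indeed, the wrongly signed part of each such entry of $AO$ has mean at least $c/\sqrt D$, and Jensen's inequality applies.
- If all members of $\mathcal A$ are symmetric, then $\tau\ge c$. The skew part of $AO$ is bounded and has mean squared norm $|A|^2(1-1/D)/2$. This covers the well-conditioned Monge maps.

### 3.2 Subspace generation

In the rotation setting, let $X_S,X_T\in\mathbb O$ hold all the source and target sample eigenvectors, ordered by decreasing eigenvalue. Bases of multiple eigenspaces are chosen uniformly at random. We replace the eigenvalues by equally spaced points on a circle:
$$\omega=e^{2\pi i/D},\qquad\Omega=\operatorname{diag}(\omega^a),\qquad W_S=X_S\Omega X_S^\top,\qquad W_T=X_T\Omega X_T^\top .$$
Then $W_S=V\Omega_1V^\top$ and $W_T=AV\Omega_2V^\top A^\top$. Here $\Omega_j=Q_j\Omega Q_j^\top$ is built from an eigenbasis $Q_j$ of the underlying sample of $z$'s, and $(Q_1,Q_2)$ is independent of $V$.

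We use a theorem of Aleksandrov and Peller [19]. If $f$ has modulus of continuity at most $m$, and $X,Y$ are symmetric with $\|X-Y\|=x$, then $\|f(X)-f(Y)\|\le Cx\int_x^\infty m(u)u^{-2}du$.

**Lemma 1.** *$\mathbb E|\Omega_j-\Omega|^2\le C\delta^2$ and $\mathbb E\|\Omega_j-\Omega\|^2\le C\delta^2\log^2(e/\delta)$.*

*Proof.* Let $x=\min\{1,\|\Lambda^{-1/2}S\Lambda^{-1/2}-I\|\}$. We claim that $|\Omega_j-\Omega|\le Cx$ and $\|\Omega_j-\Omega\|\le Cx\log(e/x)$. This is trivial if $x>1/2$. Otherwise $(1-x)\Lambda\preceq S\preceq(1+x)\Lambda$, and operator monotonicity gives $\|\log S-\log\Lambda\|\le2x$.

Let $f$ interpolate $f(\log\lambda_a)=\omega^a$ linearly, and be constant beyond the extreme nodes. It is bounded by 1 and $2\pi L$-Lipschitz. Weyl's inequality gives $\|\Omega_j-f(\log S)\|\le Cx$, while $\Omega=f(\log\Lambda)$. A Lipschitz function of symmetric matrices is Lipschitz in Frobenius norm with the same constant, which proves the first claim. The theorem above proves the second. Finally, use regularity and $x\log(e/x)\le(x+\delta)\log(e/\delta)$. ∎

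The ambiguity left by the covariances is a set of matrices that nearly commute with $\Omega$. For $D^{-1/2}\le r\le1$ put
$$H_r=\{g\in\mathbb R^{D\times D}:\ |g|\le1,\ |g\Omega-\Omega g|\le r^3\},\qquad \zeta(r)=r\sqrt{\log(5/r)}.$$
We recall the concentration of Haar measure [20]. On either component of $\mathbb O$, a function $f$ that is 1-Lipschitz for $\|\cdot\|_F$ satisfies
$$\mathbb E\,e^{u(f-\mathbb Ef)}\le e^{Cu^2/D}\qquad(u\in\mathbb R). \tag{2}$$

**Lemma 2.** *Let $f_g(O)$ be $K$-Lipschitz for $|\cdot|$ in both $g\in H$ and $O\in\mathbb O$. For Haar $O$, the bound*
$$\sup_{g\in H}|f_g(O)-\mathbb Ef_g|\le CK\xi$$
*holds in expectation and with probability at least $1-e^{-D}$, in each of the following cases:*

*(a) $H$ is the set of tridiagonal rotations and $\xi=\sqrt{\log D/D}$;*

*(b) $H\subset H_r$ and $\xi=\zeta(r)$.*

*Proof.* Multiplying by a reflection exchanges the components of $\mathbb O$ and moves each point by $2/\sqrt D$. Thus (2) gives
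$$\Pr\{|f_g-\mathbb Ef_g|>K(u+2/\sqrt D)\}\le2e^{-cD^2u^2}.$$
If $H$ has an $r$-net of size $N$, a union bound proves the claim with $\xi=r+\sqrt{\log N}/D+D^{-1/2}$.

In case (a), $H$ lies in a unit ball of dimension at most $3D$. Take $r=D^{-1/2}$ and $N\le(3/r)^{3D}$.

In case (b), delete the entries whose indices are at cyclic distance more than $r^2D$. For these, $|\omega^a-\omega^b|\ge4r^2$, so the deletion moves $g\in H_r$ by at most $r/4$. At most $3r^2D^2$ entries remain. An $r$-separated subset of $H$ stays $r/2$-separated, and hence $N\le(5/r)^{3r^2D^2}$. ∎

### 3.3 A potential for an arbitrary class of shifts

The competitors of $A$ have the form $AVhV^\top$. Many of them may belong to $\mathcal A$, so membership in the class cannot select the right one. We construct a function that is lower at each $A\in\mathcal A$, on average, than at its competitors with $h$ far from $\pm I$. Write
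$$T_hf(B)=\mathbb E_Vf(BVhV^\top).$$

Let $\rho$ be the geodesic distance of the unitary group for the norm $|\cdot|$, restricted to $\mathbb O$. It is bi-invariant, and $|O-O'|\le\rho(O,O')\le\frac\pi2|O-O'|$. For skew $X,Y$ we have $\rho(e^X,e^Y)\le|X-Y|$.

**Lemma 3.** *If $f:\mathbb O\to\mathbb R$ is 1-Lipschitz for $\rho$ and $h\in\mathbb O$, then*
$$|T_hf(O)-T_hf(O')|\le\big(1-\ell(h)/4\big)\rho(O,O')+C/\sqrt D .$$

*Proof.* Since $T_hf$ is 1-Lipschitz, we may multiply $O'$ by a reflection at cost $C/\sqrt D$. So assume $O'=Oe^X$ with $X$ real skew and $|X|=\rho(O,O')$. The matrices $g=VhV^\top$ and $e^{-X/2}ge^{X/2}$ have the same law. The difference to be bounded is therefore at most the expectation of
$$\rho(Og,\,Oe^{X/2}ge^{X/2})=\rho(e^{-X/2},\,e^{gXg^\top/2})\le\tfrac12|X+gXg^\top|.$$
Conjugation by $\mathbb O$ acts irreducibly on skew matrices. Hence the invariant quadratic form $\mathbb E\langle X,gXg^\top\rangle$ equals $\chi|X|^2$, where $\chi$ is the normalized character
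$$\chi=\frac{(\operatorname{tr}h)^2-\operatorname{tr}h^2}{D(D-1)}\le t(h)^2+\frac3D .$$
The expectation is at most $\sqrt{(1+\chi)/2}\,|X|\le\frac{3+\chi}4|X|$, and $|X|\le\pi$. ∎

**Lemma 4.** *For every class $\mathcal A$ and every $0<\nu<1$ there is a function $G$ on $\{\|B\|\le L^3\}$ such that:*

*(i) $G$ is $\nu^{-1}$-Lipschitz for $|\cdot|$;*

*(ii) $|G(BO)-G(BO')|\le L\rho(O,O')$ for $O,O'\in\mathbb O$;*

*(iii) for all $A\in\mathcal A$ and $h\in\mathbb O$,*
$$T_hG(A)\ge G(A)+\tau\ell(h)/4-C\big(\nu+\sqrt{\log D/D}\big).$$

*Proof.* Consider the discounted Bellman equation
$$G(B)=\min_{R,h\in\mathbb O}\Big\{L\rho(I,R)+\operatorname{dist}(BR,\mathcal A)-\frac{\tau\ell(h)}4+(1-\nu)T_hG(BR)\Big\}.$$
The right side is a contraction in the supremum norm. It preserves the $\nu^{-1}$-Lipschitz functions, since $1+(1-\nu)/\nu=1/\nu$. So there is a solution satisfying (i), and the triangle inequality for $\rho$ gives (ii).

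Fix $A\in\mathcal A$. Put $f(O)=G(AO)$ and $d(O)=\operatorname{dist}(AO,\mathcal A)$. Both are $L$-Lipschitz for $\rho$, and
$$f(O)=\min_{R,h}\{L\rho(O,R)+d(R)-\tau\ell(h)/4+(1-\nu)T_hf(R)\}. \tag{3}$$
Because $d\ge0$, we have $d(R)\ge\frac{\ell(h)}4\big(d(O)-L\rho(O,R)\big)$. Lemma 3 gives
$$(1-\nu)T_hf(R)\ge(1-\nu)T_hf(O)-\big(1-\ell(h)/4\big)L\rho(O,R)-C/\sqrt D .$$
When these bounds are inserted in (3), the terms in $\rho$ cancel:
$$f(O)\ge\min_hf_h(O)-C/\sqrt D,\qquad f_h=(1-\nu)T_hf+\tfrac{\ell(h)}4(d-\tau).$$

By (1), the Haar means satisfy $\mathbb Ef_h\ge(1-\nu)\mathbb Ef$. The function $f_h(O)$ is $C$-Lipschitz in both arguments. It depends on $h$ only through its conjugacy class, and each conjugacy class contains a tridiagonal rotation. Lemma 2(a) therefore gives
$$\mathbb Ef\ge(1-\nu)\mathbb Ef-C\sqrt{\log D/D}.$$
The oscillation of $f$ is at most $\pi L$, so $\nu f\ge-C(\nu+\sqrt{\log D/D})$ everywhere. Taking $O=R=I$ in (3) gives
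$$T_hG(A)\ge G(A)+\tau\ell(h)/4+\nu T_hf(I),$$
and (iii) follows. ∎

### 3.4 Domain adaptation under rotations

Among the rotations that approximately align the two domains, we choose one of least potential.

**Theorem 1.** *In the rotation setting, let $0<\varepsilon\le1$ and $\varepsilon\tau\ge C\sqrt{\log D/D}$. If $n\ge CD(\varepsilon\tau)^{-8}$, there is an estimator with $\mathcal R\le\varepsilon$ for every $A\in\mathcal A$ and every admissible $P$.*

*Proof.* Let $\nu=c\varepsilon\tau$ with $c$ small, and define $r$ by $\zeta(r)=\nu$. The hypothesis ensures $r\ge D^{-1/2}$ and $\nu\ge\sqrt{\log D/D}$. Take $G$ from Lemma 4. Call $(A,V)\in\mathcal A\times\mathbb O$ *good* if
$$G(AVhV^\top)\ge G(A)+\tau\ell(h)/4-C_0\nu\qquad\text{for all }h\in H_r\cap\mathbb O. \tag{4}$$
By Lemma 4(ii), (iii) and Lemma 2(b), we can fix $C_0$ so that, for each $A$, the pair is good with probability at least $1-e^{-D}$.

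Let $\hat A$ minimize $G$ over $\{O\in\mathbb O:|OW_S-W_TO|\le r^3/2\}$. This set contains $X_TX_S^\top$. For $O=AVhV^\top$, the constraint reads $|h\Omega_1-\Omega_2h|\le r^3/2$.

By Lemma 1, $|\Omega_1-\Omega|+|\Omega_2-\Omega|\le r^3/2$ except with probability $C\delta^2r^{-6}$. On that event $A$ is feasible, and every feasible $h$ lies in $H_r$. If the pair is also good, then (4) and $G(\hat A)\le G(A)$ give $\ell(A^\top\hat A)\le4C_0\nu/\tau$. Since $e^{-D}\le\nu$,
$$\mathcal R\le C(\nu/\tau+\delta^2r^{-6}).$$
The first term is at most $\varepsilon/2$ by the choice of $c$. So is the second, because $r^{-1}\le C\nu^{-1}\sqrt{\log(5/\nu)}$ and $n\ge CD(\varepsilon\tau)^{-8}$. ∎

### 3.5 Transferring a classifier

A small Frobenius error could still be concentrated on the one direction that a classifier uses. We rule this out by making the estimator Lipschitz and then exploiting its symmetry. We say that $\hat A$ is *$\varepsilon$-accurate in every direction* if there is a random sign $s$, the same for all $w$, such that
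$$\mathbb E\|(s\hat A-A)Vw\|^2\le\varepsilon\qquad\text{for every unit vector }w .$$
Given labels $y=\pm1$ and a source classifier with normal $Vw$, use the normal $s\hat AVw$ in the target. By Chebyshev's inequality, for every margin $\gamma>0$,
$$\text{expected target error}\le\Pr(y\,w^\top z\le\gamma)+\lambda_1\varepsilon/\gamma^2. \tag{5}$$
This applies to a linear SVM trained on a separate source sample, since its $w$ is independent of $V$.

**Lemma 5.** *If $Q$ is an orthogonal polar factor of $B$, then $\|(Q-I)w\|\le\|(B-I)w\|+\|(B^\top-I)w\|$.*

*Proof.* Write $B=\sum\sigma_iu_iv_i^\top$ and $Q=\sum u_iv_i^\top$, and put $a_i=u_i^\top w$, $b_i=v_i^\top w$. The three norms are those of the sequences $b_i-a_i$, $\sigma_ib_i-a_i$ and $\sigma_ia_i-b_i$. The last two differ by $(1+\sigma_i)(b_i-a_i)$. ∎

For pairs $Z=(Z_1,Z_2)$ of complex matrices we use the norm $(|Z_1|^2+|Z_2|^2)^{1/2}$.

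**Lemma 6.** *Let $F$ be a $K$-Lipschitz map from pairs to real symmetric matrices with the norm $|\cdot|$. Suppose $F(RZR^\top)=RF(Z)R^\top$ for all $R\in\mathbb O$, and $F(\Omega,\Omega)=\varphi I$. If $0<\theta\le1$ and $\|Z_j-\Omega\|\le2\theta$ for $j=1,2$, then $\|F(Z)-\varphi I\|\le CK\sqrt\theta$.*

*Proof.* Take a $\lceil\theta D\rceil$-partition. It has at most $1/\theta$ blocks, and there is a diagonal $\Omega^\circ$, scalar on each block, with $\|\Omega^\circ-\Omega\|\le4\pi\theta$.

Given a unit vector $w$, form $w'$ by replacing each block component by an independent uniform vector of the same length in that block. Then $w'=Rw$, where $R$ acts on each block as a reflection or the identity. So $R$ commutes with $\Omega^\circ$ and $\|R-I\|_F\le2/\sqrt\theta$. Consequently
$$\|R^\top Z_jR-Z_j\|_F=\|[Z_j-\Omega^\circ,R-I]\|_F\le C\sqrt\theta .$$
Equivariance and the Lipschitz bound give $|w'^\top F(Z)w'-w^\top F(Z)w|\le CK\sqrt\theta$.

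The matrix $\mathbb E\,w'w'^\top$ has Frobenius norm at most $(\theta D)^{-1/2}$, while $\|F(Z)-\varphi I\|_F\le CK\theta\sqrt D$. Hence $|\mathbb E\,w'^\top F(Z)w'-\varphi|\le CK\sqrt\theta$. Add the two bounds and take the supremum over $w$. ∎

**Theorem 2.** *In the rotation setting, let $0<\varepsilon\le1$ and $\varepsilon\tau\ge C\sqrt{\log D/D}$. If $n\ge CD(\varepsilon\tau)^{-17}$, there is a randomized estimator $\hat A\in\mathbb O$ that is $\varepsilon$-accurate in every direction, for every $A\in\mathcal A$ and every admissible $P$.*

*Proof.* Keep $\nu$, $r$ and the good pairs from Theorem 1, and put $\varepsilon_0=\nu/\tau=c\varepsilon$.

*Step 1: good pairs can be decoded.* Let $\Gamma(A,V)=(V\Omega V^\top,AV\Omega V^\top A^\top)$. Suppose two good pairs satisfy $|\Gamma(A,V)-\Gamma(A',V')|\le r^3/2$. Then both $V^\top A^\top A'V$ and $V'^\top A'^\top AV'$ lie in $H_r$. Adding the two instances of (4) gives
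$$\ell(A^\top A')\le4C_0\varepsilon_0. \tag{6}$$

*Step 2: a Lipschitz decoder.* Regard $A$ as a unit vector of $(\mathbb R^{D\times D},\langle\cdot,\cdot\rangle)$, and let $\Pi_A$ be the projector onto its span. In Hilbert–Schmidt norm, $\|\Pi_A-\Pi_{A'}\|_{HS}^2=2\ell(A^\top A')\le2$.

Choose a maximal family of good pairs whose images under $\Gamma$ are $\sqrt{\varepsilon_0}\,r^3/2$-separated. On this family, $\Gamma(A,V)\mapsto\Pi_A$ is $Cr^{-3}$-Lipschitz: use (6) for images within $r^3/2$ of each other, and the trivial bound otherwise. Kirszbraun's theorem extends it, with the same constant, to a map $\Psi$ from all pairs to symmetric operators. By maximality and (6), every good pair satisfies
$$\|\Psi(\Gamma(A,V))-\Pi_A\|_{HS}\le C\sqrt{\varepsilon_0}.$$

Let $\mu_1\ge\mu_2$ be the top eigenvalues of $\Psi(Z)$, and $u$ a unit top eigenvector. Let $B(Z)$ be the Euclidean projection of $(\mu_1-\mu_2)u$ onto $\{\|B\|\le1\}$. The Davis–Kahan bound in the form of [21] states that $(\mu_1-\mu_2)\min_\pm|u\mp u'|\le2^{3/2}\|\Psi-\Psi'\|$. Together with Weyl's inequality, it gives
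$$\min_\pm|B(Z)\mp B(Z')|\le Cr^{-3}|Z-Z'|.$$
Comparing with $\Pi_A$ in the same way gives $\min_\pm|B(\Gamma(A,V))\mp A|\le C\sqrt{\varepsilon_0}$ for good pairs.

*Step 3: symmetrization.* Draw $j$ uniformly from $\{1,\dots,D\}$, and let $\hat A$ be an orthogonal polar factor of $B(\omega^jW_S,\omega^jW_T)$. For fixed $A$, define
$$h=V^\top A^\top B\big(\omega^jVZ_1V^\top,\ \omega^jAVZ_2V^\top A^\top\big)V,$$
$$N=t(h)h-I,\qquad F(Z)=\mathbb E_{V,j}[N^\top N+NN^\top].$$
Since $N$ is even in $h$ and $\|h\|\le1$, the map $F$ is $Cr^{-3}$-Lipschitz. It is equivariant because $V$ is Haar, and $F(\omega Z)=F(Z)$ because $j$ is uniform.

Diagonal sign matrices fix $\Omega$ under conjugation, and a cyclic permutation $R$ satisfies $R\Omega R^\top=\omega\Omega$. So $F(\Omega,\Omega)$ commutes with all these matrices and is a scalar $\varphi I$. At $Z=(\Omega,\Omega)$ the argument of $B$ is $\Gamma(A,VR^j)$, and $(A,VR^j)$ is good with probability at least $1-e^{-D}$. Therefore $\varphi=2\,\mathbb E|N|^2\le C\varepsilon_0$.

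The data correspond to $Z=(\Omega_1,\Omega_2)$, which is independent of $(V,j)$. Let $s$ be the sign of $t(h)$, with $s=1$ at zero. Then $sV^\top A^\top\hat AV$ is a polar factor of $t(h)h$. Lemmas 5, 6 and 1 give
$$\mathbb E\|(s\hat A-A)Vw\|^2\le2\,\mathbb E\,w^\top F(\Omega_1,\Omega_2)w\le C\varepsilon_0+Cr^{-3}\sqrt{\delta\log(e/\delta)}.$$
This is at most $\varepsilon$ once $\delta\log(e/\delta)\le c\varepsilon^2r^6$. It suffices that $n/D$ exceed $\nu^{-16}$ by a polylogarithmic factor in $1/\nu$, which the hypothesis ensures. ∎

### 3.6 General linear shifts

With non-orthogonal shifts, a competitor may also stretch the data. A generic stretch that preserves volume increases the Frobenius norm, so a quadratic penalty removes these competitors.

**Theorem 3.** *In the linear setting, let $0<\varepsilon\le1$ and $\varepsilon\tau\ge CD^{-1/10}$. If $n\ge CD(\varepsilon\tau)^{-31}$, there is an estimator with $\mathcal R\le\varepsilon$ for every $A\in\mathcal A$ and all admissible $P,\tilde P$.*

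*Proof.* Put $\nu=c\varepsilon\tau$ and $r=\nu^5\ge D^{-1/2}$. Let $S_S,\tilde S_S,S_T,\tilde S_T$ be the four sample covariances. With $G$ from Lemma 4, let $\hat A$ minimize $J(B)=G(B)+\nu^{-3}|B|^2$ over the well-conditioned $B$ with
$$|BS_SB^\top-S_T|\le r^3,\qquad|B\tilde S_SB^\top-\tilde S_T|\le r^3 .$$
Output $I$ if there is none. By regularity, except with probability $C\delta^2r^{-6}$, the shift $A$ is feasible and every feasible $B=AVgV^\top$ has $g$ in the deterministic set
$$H=\{g:\ \|g^{\pm1}\|\le L^2,\ \ |g\Sigma g^\top-\Sigma|+|g\tilde\Sigma g^\top-\tilde\Sigma|\le Cr^3\}.$$

Write $\Sigma=\Theta\Theta^\top$ and $\tilde\Sigma=\Theta\Lambda\Theta^\top$, with $\Lambda$ diagonal and decreasing. For $g\in H$, the matrix $k=\Theta^{-1}g\Theta$ has $|k^\top k-I|=|kk^\top-I|\le Cr^3$ and $|k\Lambda k^\top-\Lambda|\le Cr^3$. Hence
$$|k\Lambda-\Lambda k|=|(k\Lambda k^\top-\Lambda)k-k\Lambda(k^\top k-I)|\le Cr^3 .$$
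Since $|\lambda_a-\lambda_b|\ge c|\omega^a-\omega^b|$, we get $k/C\in H_r$. Apply Lemma 2(b) with index $k/C$, noting that $J$ is $C\nu^{-3}$-Lipschitz and $\zeta(r)\le C\nu^4$. With probability at least $1-e^{-D}$,
$$J(AVgV^\top)\ge\mathbb E_VJ(AVgV^\top)-C\nu\qquad\text{for all }g\in H .$$

Let $h$ be the polar factor of $g$, and $x=|g-h|$. We have $\frac2D\log|\det g|=t(\log k^\top k)\ge-Cr^3$. Averaging $\sigma^2-1\ge(\sigma-1)^2+2\log\sigma$ over the singular values of $g$ gives $|g|^2-1\ge x^2-Cr^3$. Also $\mathbb E_V|AVgV^\top|^2=|A|^2|g|^2$. By Lemma 4(i) and (iii),
$$\mathbb E_VJ(AVgV^\top)-J(A)\ge\frac{\tau\ell(h)}4-\frac{Lx}\nu+\frac{x^2}{L^2\nu^3}-C\nu\ge\frac{\tau\ell(h)}4+\frac{x^2}{2L^2\nu^3}-C\nu .$$
On both events, $J(\hat A)\le J(A)$ thus forces $\min_\pm|\hat A\mp A|^2\le C(\ell(h)+x^2)\le C\nu/\tau$. The loss is bounded, so $\mathcal R\le C(\nu/\tau+\delta^2\nu^{-30})\le\varepsilon$. ∎

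### 3.7 BSA: banded subspace alignment

We now turn to positively correlated domains, the situation described in [1]. We model it by the class
$$\mathcal A_\alpha=\{A\in\mathbb O:\ t(A)\ge\alpha\},\qquad0<\alpha\le1 .$$
Here $t(A)$ is the mean cosine between a unit vector and its image.

> **Algorithm 1: Banded subspace alignment**
>
> **Data:** source sample, target sample, integer $1\le m\le D$. **Result:** rotation $\hat A$.
>
> 1. Compute the full PCA bases $X_S$ and $X_T$.
> 2. Set $\kappa_{ab}=\frac1m\sum_{p=0}^{m-1}\cos(2\pi p(a-b)/D)$.
> 3. Set $M=\kappa\circ(X_T^\top X_S)$, the entrywise product.
> 4. Return an orthogonal polar factor of $X_TMX_S^\top$.

On each component of $\mathbb O$, the mean of $V^\top AV$ is $t(A)I$. So (2) implies, for $A\in\mathbb O$ and any real matrix $Y$,
$$\mathbb E\big[\operatorname{tr}Y(V^\top AV-t(A)I)\big]^2\le C\|Y\|_F^2/D. \tag{7}$$

**Theorem 4.** *In the rotation setting with class $\mathcal A_\alpha$, let $\eta=(D/(n\alpha^4))^{1/3}$. Algorithm 1 with $m=\min\{D,\lceil(\alpha\delta)^{-2/3}\rceil\}$ satisfies*
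$$\mathbb E|\hat A-A|^2\le C\Big(\eta+\frac1{D\alpha^2}\Big),\qquad\sup_{\|w\|=1}\mathbb E\|(\hat A-A)Vw\|^2\le C\Big(\eta\log^2\frac e\delta+\frac1{D\alpha^2}\Big).$$

*Proof.* We have $B:=X_TMX_S^\top=\operatorname{Re}\frac1m\sum_{p<m}W_T^pW_S^{-p}$. With $E=V^\top A^\top V-t(A)I$, this gives $V^\top A^\top BV=t(A)B_0+N$, where
$$B_0=\operatorname{Re}\frac1m\sum_{p<m}\Omega_2^p\Omega_1^{-p},\qquad N=Q_2\big[\kappa\circ(Q_2^\top EQ_1)\big]Q_1^\top .$$
Telescoping gives $\|B_0-I\|\le m\|\Omega_1-\Omega_2\|$, and the same holds for $|\cdot|$.

By Parseval's identity, $\sum_a\kappa_{ab}^2\le D/m$. Condition on $Q_1,Q_2$, put $v=Q_1^\top w$, and apply (7) to each coordinate of $Q_2^\top Nw$:
$$\mathbb E_V\|Nw\|^2\le\frac CD\sum_{a,b}\kappa_{ab}^2v_b^2\le\frac Cm .$$
The same bound holds for $N^\top$. Lemma 5, applied to $B_0+N/t(A)$, and Lemma 1 yield
$$\mathbb E\|(\hat A-A)Vw\|^2\le Cm^2\delta^2\log^2(e/\delta)+C/(m\alpha^2).$$
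If we first average over an orthonormal basis of vectors $w$, the Frobenius bound of Lemma 1 applies and the logarithm disappears. Substituting $m$ finishes the proof. ∎

For comparison, ordinary SA uses the product $\Pi_T\Pi_S$ of the two top-$d$ projectors. Averaging over $V$ gives $\mathbb E\langle\Pi_T\Pi_S,A\rangle\le t(A)$ for $A\in\mathcal A_\alpha$ and every $d$. That product therefore cannot approach $A$ unless $t(A)$ is close to 1.

## 4 Limits of adaptation

In this section the estimator may know $V$ and the data distributions, so source examples and source labels add nothing.

### 4.1 Arbitrary classes

**Theorem 5.** *In either setting there are admissible Gaussian data with the following property. For every class $\mathcal A$ and every estimator with $|\hat A|\le1$, some $A\in\mathcal A$ satisfies*
$$\mathbb E\langle\hat A,A\rangle^2\le C\Big(\frac1D+\tau^2+\frac{n\tau}D\Big).$$

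*Proof.* We may assume $\tau\le1$. Let $\Lambda=\operatorname{diag}(e^{-a/D})$. Take $P=N(0,\Lambda)$ for rotations, and $P=N(0,I)$, $\tilde P=N(0,\Lambda)$ for linear maps.

Let $A_0$ attain the minimum in (1). Draw $O$ from Haar measure conditioned on $\operatorname{dist}(A_0O,\mathcal A)\le2\tau$, an event of probability at least $1/2$. Let $A$ be a nearest point of $\mathcal A$ to $A_0O$. This prior does not depend on $V$, which we now fix.

Take a $b$-partition with $b=\max\{1,\lceil\tau D\rceil\}$, and let $\Lambda^\circ$ average $\Lambda$ over each block. Then $\|\Lambda-\Lambda^\circ\|\le2\tau$. In a *reference experiment*, $O$ is Haar, the shift is $A_0O$, and $\Lambda^\circ$ replaces $\Lambda$. All the covariances involved have eigenvalues in $[c,C]$. So the Kullback–Leibler divergence of the true law of $O$ and the target data from the reference law satisfies
$$\mathrm{KL}\le\log2+CnD\tau^2 .$$

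Let $u=\langle\hat A,A_0O\rangle$. The reference law is unchanged if we keep the data and replace $O$ by $OVRV^\top$, where $R$ is block diagonal with independent Haar blocks. This turns $u$ into $\operatorname{tr}(YR)/D$, with $Y$ independent of $R$ and $\|Y\|_F^2\le L^2D$. Apply (2) in each block of size at least 3, and Hoeffding's lemma in smaller blocks. The sum is centered and sub-Gaussian with variance proxy $C/(bD)$, so $\mathbb E_{\rm ref}\exp(cbDu^2)\le2$. The Donsker–Varadhan inequality gives
$$\mathbb Eu^2\le\frac{C(1+\mathrm{KL})}{bD}. \tag{8}$$
This is at most $C(1/D+n\tau/D)$. Finally $|\langle\hat A,A\rangle|\le|u|+2\tau$. Average over $V$ and choose $A$ from the prior. ∎

**Corollary 1 (zero–one law).** *Fix $L$ and one of the two settings, and let $(\mathcal A_D)$ be a sequence of classes. The following are equivalent.*

1. *$\liminf_D\tau(\mathcal A_D)>0$.*
2. *For every $\varepsilon>0$ there is an integer $K$ such that, with $n=KD$, the minimax risk over shifts and admissible data is at most $\varepsilon$ for all large $D$.*
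3. *For some integer $K$, with $n=KD$, there are estimators with $|\hat A|\le1$ for which $\mathbb E\langle\hat A,A\rangle^2$ is bounded away from zero, uniformly over shifts, admissible data and large $D$.*

*Proof.* Theorems 1 and 3 show that 1 implies 2. For $\hat A\ne0$,
$$\langle\hat A/|\hat A|,A\rangle^2\ge|A|^2-\min_\pm|\hat A\mp A|^2,$$
and the right side vanishes at $\hat A=0$. Since $|A|\ge1/L$, statement 2 implies 3. Theorem 5 shows that 3 implies 1. ∎

### 4.2 Optimality of BSA

**Theorem 6.** *Consider the rotation setting with class $\mathcal A_\alpha$, where $1/D\le\alpha\le1/16$, and let $\eta=(D/(n\alpha^4))^{1/3}$.*

*(a) For the Gaussian data of Theorem 5 and any $n$, every estimator with $|\hat A|\le1$ has $\mathbb E\langle\hat A,A\rangle^2\le CD\alpha^2$ for some $A\in\mathcal A_\alpha$.*

*(b) If $\min\{1,\eta\}\ge\log D/(D\alpha^2)$, every estimator has $\mathcal R\ge c\min\{1,\eta\}$ for some $A\in\mathcal A_\alpha$ and some admissible $P$.*

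In the range of (b), Algorithm 1 is thus minimax optimal up to a constant. Since $\tau(\mathcal A_\alpha)\ge\alpha$, part (a) shows that the condition on $\tau$ in Theorems 1 and 2 is sharp, for fixed $\varepsilon$, up to a factor $\sqrt{\log D}$.

*Proof.* *The prior.* Put $\beta=64\alpha D\le4D$, and let $Y$ have independent $N(0,1/(16D))$ entries. A matrix of norm at most 1 is an average of rotations, and $OY$ has the law of $Y$. Convexity and a Gaussian change of measure give, for Haar $O$,
$$\mathbb Ee^{\beta\operatorname{tr}O}\ge\mathbb E\big[e^{\beta\operatorname{tr}Y};\|Y\|\le1\big]=e^{\beta^2/32}\Pr\Big(\big\|Y+\tfrac{\beta}{16D}I\big\|\le1\Big)\ge\tfrac13e^{\beta^2/32}.$$
The last step uses $\mathbb E\|Y\|\le1/2$ and Markov's inequality.

Let $\psi(O)=(e^{\beta(\operatorname{tr}O-\alpha D)/2}-1)_+$, which vanishes outside $\mathcal A_\alpha$. Then $\mathbb E(1+\psi)^2\ge\frac13e^{64\alpha^2D^2}\ge4$. Consequently
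$$\mathbb E\psi^2\ge1,\qquad\mathbb E(1+\psi)^2\le4\,\mathbb E\psi^2. \tag{9}$$

*Part (a).* By (2), $\mathbb E\psi^4\le e^{C\beta^2}$. By (9) and Cauchy–Schwarz, $\mathcal A_\alpha$ has Haar measure at least $e^{-C\alpha^2D^2}$. Repeat the proof of (8) with $A_0=I$, $b=1$, and $A=O$ uniform on $\mathcal A_\alpha$. Now $\mathrm{KL}\le C\alpha^2D^2$ for every $n$, which proves (a).

*Part (b): the data.* Take a $b$-partition with $b=\lceil D\alpha^2\min\{1,\eta\}\rceil$, so that $b\ge\log D$ and $b\ge2$. Let block $k$ have size $b_k$ and projector $\Pi_k$, and put $p_k=b_k/D$. Let $\Lambda=\operatorname{diag}(e^{2-a/D})$. Draw $k$ with probability $p_k$, draw independent standard Gaussian vectors $\xi,\xi'$, and set
$$y=p_k^{-1/2}\Pi_k\xi',\qquad z=\xi+(\Lambda-I)^{1/2}y .$$
The covariance of $z$ is $\Lambda$, whose eigenvalues are spread.

We check regularity. The sample covariance $S_y$ is block diagonal. For a unit vector $v$ in block $k$ and $0<x\le1$, Bernstein's inequality gives $\Pr(|v^\top S_yv-1|>x)\le2e^{-cnp_kx^2}$. There are at most $e^b$ blocks, and the unit sphere of each has a $1/4$-net of size at most $9^{2b}$. Hence
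$$\Pr(\|S_y-I\|>x)\le2e^{b(C-cnx^2/D)},$$
and $\mathbb E\min\{1,\|S_y-I\|^2\}\le CD/n$. The Gaussian term $S_\xi$ satisfies the same bound. Given the $y_i$, the cross term $\frac1n\sum y_i\xi_i^\top$ is distributed as $(S_y/n)^{1/2}$ times a standard Gaussian matrix. Its mean squared norm is at most $CD/n$ when $\|S_y\|\le2$. These constants are absolute, so $z$ is regular.

*Part (b): the information.* Fix $V$, give $A$ the prior density $\psi^2/\mathbb E\psi^2$, and reveal the block of every example. Let $q$ be the joint density of $A$ and the target data. For $a<a'$ in the same block $k$, let $\partial$ denote differentiation along $Ae^{sX}$ at $s=0$, where $X=V(e_ae_{a'}^\top-e_{a'}e_a^\top)V^\top$.

We have $|\partial\psi|\le\frac\beta2(1+\psi)|\operatorname{tr}AX|$. By conjugation invariance, (7) and (9), the Fisher information of the prior in this direction is at most $C\beta^2/D$.

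Only examples from block $k$ carry information in this direction. Their variances in that block are $\mu_a=1+(\lambda_a-1)/p_k$, so the sample has Fisher information
$$np_k\frac{(\mu_a-\mu_{a'})^2}{\mu_a\mu_{a'}}\le Cn(b/D)^3\le CD\alpha^2 .$$
The two scores are orthogonal. Thus $\mathbb E(\partial\log q)^2\le\mathcal I:=CD\alpha^2$.

*Part (b): the risk.* Projecting onto the unit ball, we may assume $|\hat A|\le1$. Let $u=\langle\hat A,A\rangle$, and let $\bar{\mathcal R}$ be the Bayes risk. Write $\sum^*$ for the sum over all the directions above, with weight $1/(b_k-1)$ in block $k$. The total weight is $D/2$, and $\sum^*X^2=-I$, so $\sum^*\partial^2u=-u$. With $h=V^\top\hat A^\top AV$,
$$\sum\nolimits^*(\partial u)^2\le\frac{\|h-h^\top\|_F^2}{2(b-1)D^2}\le\frac{2\min_\pm|\hat A\mp A|^2}{(b-1)D}.$$
Integrate $\sum^*\partial^2(u^2/2)$ by parts against $q$. Using $|u|\le1$ and Cauchy–Schwarz,
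$$\mathbb Eu^2=\mathbb E\sum\nolimits^*(\partial u)^2+\mathbb E\sum\nolimits^*u\,\partial u\,\partial\log q\le\frac{2\bar{\mathcal R}}{(b-1)D}+\sqrt{\frac{\bar{\mathcal R}\,\mathcal I}{b-1}} .$$
If $\bar{\mathcal R}\le1/16$, the left side is at least $(1-\sqrt{\bar{\mathcal R}})^2\ge9/16$, and the first term on the right is at most $1/16$. So $\bar{\mathcal R}\ge\min\{1/16,(b-1)/(4\mathcal I)\}\ge c\min\{1,\eta\}$. Averaging over $V$ completes the proof. ∎

## 5 Discussion and Conclusion

We have characterized the classes of shifts that can be undone from $O(D)$ unlabeled examples, for generically oriented data with a spread spectrum. Any prior knowledge that keeps a randomly rotated shift at a fixed distance from the class leads to recovery up to sign. Without such knowledge, no estimator stays correlated with the shift in the worst case. For rotations, recovery yields the bound (5), which has no term depending on target labels. This gives a precise converse, in our model, to the closing observation of [1].

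The results have limitations. The shift must be independent of the orientation of the data, and both domains must come from the same latent distribution, so changes in class priors are not covered. Non-orthogonal shifts use a second subpopulation, and for them we control only the Frobenius error. We have not evaluated Algorithm 1 experimentally.

Two questions remain open. The first is the right power of $\tau$: for rotations at fixed accuracy and small $\tau$ in the range of Theorem 1, we show that order $D/\tau$ examples are necessary and order $D/\tau^8$ are sufficient. The second is computational. The potential of Lemma 4 exists for every class, but we have an efficient estimator only for positively correlated rotations, and we do not know which other classes admit one.
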